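# Exact constant modulus waveform synthesis with order-optimal power back-off for low-coherence dual-function radar-communication channels

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transmit waveform design; Dual-function radar-communication system; Constant modulus; Convex relaxation; Vector balancing

**Abstract.** We study when a constant modulus waveform can deliver prescribed signals to many users exactly. Let $\mu$ be the coherence (largest leverage score) of an $M$-antenna channel. For every channel with $\mu\le10^{-4}$, we prove that any transmit vector with per-antenna power at most $1-10^4\mu$ can be replaced by a unit modulus vector that gives all users exactly the same signal. The constant does not depend on the numbers of antennas and users, and a back-off of order $\mu$ is necessary in the worst case. The replacement is unbiased. On a half-wavelength uniform linear array, it changes the amplitude beampattern by $\mathcal O(\sqrt s)$ at every angle, where $s$ is the largest per-antenna power deficit. With a back-off of order $\mu\log M$, a randomized algorithm with polynomial-time iterations converges linearly to an exact replacement.

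## 1. Introduction

A dual-function radar-communication (DFRC) transmitter uses one waveform to illuminate targets and to serve users. In radar-centric systems, the messages are carried by the power levels in a few sidelobe directions [1,2]. In communication-centric systems, the users must receive prescribed complex symbols [3]. In both cases, saturated power amplifiers require the waveform to have constant modulus.

The classical approach solves a convex design problem [4] and then synthesizes a constant modulus waveform close to its solution [5]. Zhao, Zhou and Shi [1] observed that the second stage destroys the communication function. Their two-stage benchmarks miss the prescribed power levels by mean relative errors ranging from about 12 to over 600. They therefore replaced the communication constraints by a penalty and sought a stationary point of the resulting nonconvex problem.

This leaves a basic question open. Is the failure caused by the constant modulus constraint, or only by the synthesis method? We show that, for channels of low coherence, constant modulus is almost equivalent to the convex peak power constraint. After a small back-off, every peak-limited waveform has a constant modulus replacement that no user can distinguish from it.

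### 1.1. Related works

**Constant Modulus Feasibility.** For one user, the achievable received signals form an explicitly known annulus [6,7]. For a fixed number of users, Mohammed and Larsson [8] showed under mild channel conditions that the interference can be made arbitrarily small by enlarging the array. Newman and Giroux [9] constructed exact nulls for uniform linear arrays whose length is exponential in the number of nulls. Li, Buehrer and Ellingson [10] proposed a feasibility criterion based on the peak of the least-norm solution and tested it by simulation.

Two convex-analytic results are close in spirit to ours. Saunderson et al. [11] proved that a real subspace of coherence below $1/2$ lies in the null space of a correlation matrix. That matrix may have high rank, so it does not give a constant modulus vector. The Shapley–Folkman lemma [12] reproduces the signals of $L$ users exactly, but may leave $2L$ antennas off the unit circle. We know of no earlier exact description of the multiuser constant modulus region, even up to a constant factor, under a dimension-free condition on a general channel.

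**Algorithmic Scheme.** Our tools come from vector balancing. Guo, Fang and Lu [13] proved the Komlós conjecture using densities that change slowly under translation, building on Smirnov and Vershynin [14]. Their argument was simplified in [15,16]. Guillen and Kobzar [17] obtained a dimension-free bound for unit modulus coefficients. Akbas and Sra [18] used determinant-weighted Gaussian densities to combine such bounds with the spectral balancing of Marcus, Spielman and Srivastava [19].

These results make a residual small. Our task is to make it zero. A linearization argument does not suffice, because the derivative of the received signal with respect to the phases can be singular.

### 1.2. Contribution

The results of this paper are the following.

1. For every channel $\mathbf H$ of coherence $\mu\le10^{-4}$, we prove
$$\sqrt{1-10^4\mu}\;\mathbf H\mathbb D^M\subseteq\mathbf H\mathbb T^M\subseteq\mathbf H\mathbb D^M, \tag{1}$$
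where $\mathbb T$ is the unit circle and $\mathbb D$ is the closed unit disc (Theorem 6). The order of the back-off is optimal in the worst case for every $L\ge3$ (Theorem 7).
2. The same synthesis protects the radar function. It is unbiased, and on a half-wavelength uniform linear array its beampattern error is bounded independently of the array size (Theorem 6 and Corollary 9).
3. At the price of logarithmic factors, the synthesis can be carried out by a linearly convergent randomized algorithm with polynomial-time iterations (Theorem 8).

The constants are large and have not been optimized. The results establish scaling laws and do not cover small arrays such as the 32-antenna example of [1].

### 1.3. Notation

Bold letters denote vectors and matrices, $\mathrm j=\sqrt{-1}$, and $\mathbf e_i$ is a standard basis vector. The superscripts $T$, $*$, $H$ and $\dagger$ denote transpose, conjugate, conjugate transpose and pseudoinverse. The symbol $\odot$ is the entrywise product. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The *coherence* of a real or complex subspace $F$ is the least $\nu$ such that $\|\mathbf f\|_\infty^2\le\nu\|\mathbf f\|^2$ for all $\mathbf f\in F$. It equals the largest diagonal entry of the orthogonal projector onto $F$. All constants hidden in $\mathcal O(\cdot)$ are absolute.

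## 2. Problem statement

An array of $M$ antennas transmits $\mathbf X\in\mathbb C^{M\times N}$ over $N$ samples. The noiseless signals of the $L$ users are the rows of $\mathbf H\mathbf X$, where $\mathbf H\in\mathbb C^{L\times M}$ is nonzero and otherwise arbitrary. We normalize the constant modulus constraint to $\mathbf X\in\mathbb T^{M\times N}$.

In the model of [1], the steering vector is $\mathbf a(\theta)=(e^{\mathrm j\pi m\sin\theta})_{m=0}^{M-1}$, the rows of $\mathbf H$ are $\mathbf a^H(\theta_l)$, and the beampattern is
$$P_{\mathbf X}(\theta)=\frac{\|\mathbf a^H(\theta)\mathbf X\|^2}{MN}.$$
An omnidirectional constant modulus waveform has $P_{\mathbf X}\equiv1$. The communication requirements $P_{\mathbf X}(\theta_l)=\Delta_l$ depend on $\mathbf X$ only through $\mathbf H\mathbf X$.

Let $E$ be the range of $\mathbf H^H$. The *channel coherence* is the coherence of $E$:
$$\mu(\mathbf H)=\max_m\,(\mathbf H^\dagger\mathbf H)_{mm}.$$
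It measures how much the channel depends on a single antenna. It is at least $\operatorname{rank}(\mathbf H)/M$ and is unaffected by the users' path losses.

The columns of $\mathbf X$ can be treated separately. Given a peak-limited vector $\mathbf x\in\mathbb D^M$, the exact synthesis problem is
$$\text{find }\mathbf z\in\mathbb T^M\quad\text{subject to}\quad\mathbf H\mathbf z=\mathbf H\mathbf x. \tag{2}$$
We also want $\|\mathbf A(\mathbf z-\mathbf x)\|_\infty$ to be small, for a given matrix $\mathbf A\in\mathbb C^{I\times M}$ with $\|\mathbf A\|\le1$. In the radar application, the rows of $\mathbf A$ are scaled steering vectors on an angular grid.

## 3. Exact constant modulus synthesis

### 3.1. Reformulation as null space steps

We start at $\mathbf x$ and move only within $\ker\mathbf H$, so the received signals never change. The aim is to remove the *power deficits* $d_m(\mathbf x)=1-|x_m|^2$.

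Let $\xi_m(\mathbf x)=\mathrm jx_m/|x_m|$ be the tangent direction at $x_m$, with $\xi_m=1$ if $x_m=0$. Define the real-linear map $T_{\mathbf x}$ and the *phase margin* $\gamma(\mathbf x)$ by
$$T_{\mathbf x}\mathbf f=\operatorname{Re}[\boldsymbol\xi(\mathbf x)^*\odot\mathbf f],\qquad \gamma(\mathbf x)=\min_{\mathbf f\in E,\ \|\mathbf f\|=1}\|T_{\mathbf x}\mathbf f\|.$$

**Lemma 1.** *The following statements hold.*

1. $|\gamma(\mathbf x)-\gamma(\mathbf x')|\le\|\boldsymbol\xi(\mathbf x)-\boldsymbol\xi(\mathbf x')\|_\infty$.
2. *If $\gamma(\mathbf x)>0$, then $T_{\mathbf x}E\subseteq\mathbb R^M$ has coherence at most $\mu(\mathbf H)/\gamma(\mathbf x)^2$.*
3. *If $\mathbf u\in\mathbb R^M$ is orthogonal to $T_{\mathbf x}E$, then $\boldsymbol\xi(\mathbf x)\odot\mathbf u\in\ker\mathbf H$ and $d_m(\mathbf x\pm\boldsymbol\xi(\mathbf x)\odot\mathbf u)=d_m(\mathbf x)-u_m^2$.*

**Proof.** Part 1 is the triangle inequality. For part 2, every $\mathbf f\in E$ satisfies
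$$\|T_{\mathbf x}\mathbf f\|_\infty^2\le\mu(\mathbf H)\|\mathbf f\|^2\le\mu(\mathbf H)\|T_{\mathbf x}\mathbf f\|^2/\gamma(\mathbf x)^2.$$
For part 3, we have $\operatorname{Re}[(\boldsymbol\xi\odot\mathbf u)^H\mathbf f]=\mathbf u^TT_{\mathbf x}\mathbf f=0$ on the complex subspace $E$, so $\boldsymbol\xi\odot\mathbf u\in E^\perp=\ker\mathbf H$. The last identity is Pythagoras' theorem. □

A tangent step with $u_m^2\approx d_m$ therefore removes most of every deficit. We will find such steps whenever the phase margin is a large multiple of $\sqrt{\mu(\mathbf H)}$. However, the margin can be zero, for instance when $\mathbf H$ is real and $\mathbf x$ has positive entries. The synthesis accordingly has three stages. It equalizes the deficits, creates a phase margin, and then takes tangent steps whose total length is smaller than that margin.

### 3.2. Preliminaries: The vector balancing framework

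For a probability density $\rho$ on $\mathbb R^d$, define
$$D_{\mathbf v}(\rho)=\sup_{t\ne0}\frac{\|\rho(\cdot+t\mathbf v)-\rho\|_{L^1}}{|t|}.$$
This quantity is absolutely homogeneous in $\mathbf v$, and is divided by $c$ when the density is dilated by a factor $c$. It is subadditive over the factors of a product density. For locally Lipschitz $\rho$, it is at most $\int|\partial_{\mathbf v}\rho|$.

**Lemma 2.** *Let $\rho$ have mean $\bar{\mathbf y}$ and vanish outside a closed convex set $K$. If $D_{\mathbf v_i}(\rho)\le1/3$ for $i=1,\dots,n$, then $\bar{\mathbf y}+\sum_i\sigma_i\mathbf v_i\in K$ for some $\boldsymbol\sigma\in\{\pm1\}^n$.*

This is the signing principle of [13], in the barycentric form developed in [15] and [16, Lemma 2.5]. We apply it to two densities. The first adapts the product-cosine density of [14] to a projection of the cube. The second is a one-sided variant of the determinant-weighted density of [18].

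**Lemma 3.** *Let $\mathbf V\in\mathbb R^{d\times n}$ have orthonormal rows, and let its columns satisfy $\|\mathbf v_i\|^2\le\nu$. For every $c>\pi$, there is an even density $\rho$ supported on $\mathbf V[-1,1]^n$ with $D_{\mathbf v_i}(\rho)\le c\nu$ for all $i$.*

**Lemma 4.** *Let $\mathbf c_1,\dots,\mathbf c_n\in\mathbb R^d$ satisfy $\sum_k\mathbf c_k\mathbf c_k^T=\mathbf I$ and $\|\mathbf c_k\|^2\le1/8000$. There is a density $\rho$ supported on*
$$\Big\{\boldsymbol\lambda\in\mathbb R^n:\ \tfrac14\mathbf I+\sum_k\lambda_k\mathbf c_k\mathbf c_k^T\succeq\mathbf 0\Big\}$$
*whose mean has all entries at most $1/4$, and which satisfies $D_{\mathbf e_k-\mathbf e_l}(\rho)\le1/8$ for all $k\ne l$.*

**Proof.** Lemmas 2–4 are proved in Appendix A. □

### 3.3. Step selection

Every iteration solves an instance of the following problem. We are given a subspace $F\subseteq\mathbb R^n$ of coherence at most $\nu\in(0,1]$, a real matrix $\mathbf B$ with $n$ columns and $\|\mathbf B\|\le1$, and a vector $\mathbf b\in\mathbb R^n$. We seek $\boldsymbol\sigma\in\{\pm1\}^n$ and $\mathbf u\perp F$ such that
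$$\|\mathbf u-\boldsymbol\sigma\odot\mathbf b\|_\infty\le\kappa\nu\|\mathbf b\|_\infty, \tag{3}$$
$$\|\mathbf B\mathbf u\|_\infty\le21\kappa\|\mathbf b\|_\infty. \tag{4}$$
In one iteration, we are also given pairs $\mathbf p_i^+,\mathbf p_i^-\in\mathbb R^d$ with
$$\tfrac12\sum_{i=1}^n\big(\mathbf p_i^+(\mathbf p_i^+)^T+\mathbf p_i^-(\mathbf p_i^-)^T\big)=\mathbf I,\qquad\|\mathbf p_i^\pm\|^2\le\tfrac1{4000}, \tag{5}$$
and we require in addition that
$$\sum_i\mathbf p_i^{\sigma_i}(\mathbf p_i^{\sigma_i})^T\succeq\tfrac12\mathbf I,\qquad\sum_i\mathbf p_i^{-\sigma_i}(\mathbf p_i^{-\sigma_i})^T\succeq\tfrac12\mathbf I. \tag{6}$$

#### 3.3.1. Existential selection strategy

The first strategy takes any solution provided by the following proposition.

**Proposition 5.** *Conditions (3) and (4) can always be met with $\kappa=10$. Under (5), conditions (3), (4) and (6) can be met simultaneously with $\kappa=40$.*

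**Proof.** See Appendix B. □

#### 3.3.2. Probabilistic selection strategy

Scale $\mathbf b$ so that $\|\mathbf b\|_\infty=1$. Let $\boldsymbol\Pi$ be the orthogonal projector onto $F$, and let $\nu_0$ be the actual coherence of $F$. The second strategy draws $\boldsymbol\sigma$ by running the Gram–Schmidt walk [20] on the vectors
$$\tfrac1{\sqrt2}\big(b_i\boldsymbol\Pi\mathbf e_i/\sqrt{\nu_0},\ \mathbf e_i\big),\qquad i=1,\dots,n, \tag{7}$$
and sets $\mathbf u=(\mathbf I-\boldsymbol\Pi)(\boldsymbol\sigma\odot\mathbf b)$. It repeats the draw until the required conditions hold, with the factor $21\kappa$ in (4) replaced by $C\sqrt{\log(2I)}$. Here $C$ is the absolute constant of Theorem 8.

#### 3.3.3. The complete algorithm

Let $\boldsymbol\xi$ be the tangent vector at the current iterate, let $b_1,\dots,b_M$ be desired step lengths, and let $\mu\ge\mu(\mathbf H)$ be a parameter. We use two kinds of steps.

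- **Free step.** Identify $\mathbb C^M$ with $\mathbb R^{2M}$ through the orthonormal real basis $\xi_m\mathbf e_m,\ \mathrm j\xi_m\mathbf e_m$. Take $F=E$ and $\nu=\mu$. This is valid because each real coordinate of $\mathbf f$ is bounded by some $|f_m|$. Assign length $b_m$ to $\xi_m\mathbf e_m$ and length zero to $\mathrm j\xi_m\mathbf e_m$. The step is $\mathbf u$ itself, which lies in $F^\perp=\ker\mathbf H$.
- **Tangent step.** Take $F=T_{\mathbf x_t}E$ and $\nu=1/256$, where $\mathbf x_t$ is the current iterate. The step is $\boldsymbol\xi\odot\mathbf u$.

In both cases, $\mathbf B\mathbf u$ lists the real and imaginary parts of $\mathbf A$ applied to the step, so $\|\mathbf B\|\le1$.

> **Algorithm 1** Exact constant modulus synthesis.
>
> **Require:** $\mathbf H$, $\mathbf A$, $\mathbf x_0=\mathbf x$, and $\mu\ge\mu(\mathbf H)$.
>
> Set $\eta_0=5000\mu$, and $\eta_t=160\mu\cdot4^{1-t}$ for $t\ge1$. For $t=0,1,2,\dots$:
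>
> 1. Set $b_m=\sqrt{d_m(\mathbf x_t)-\eta_t}$ for all $m$.
> 2. If $t=0$, compute a free step $\Delta\mathbf x_t$ with $\kappa=10$.
> 3. If $t=1$, compute a free step $\Delta\mathbf x_t$ with $\kappa=40$, imposing (6) for the pairs defined by (11) in Appendix C.
> 4. If $t\ge2$, compute a tangent step $\Delta\mathbf x_t$ with $\kappa=10$.
> 5. Set $\mathbf x_{t+1}=\mathbf x_t\pm\Delta\mathbf x_t$, choosing the sign by an independent fair coin.

### 3.4. Computational complexity

We count exact arithmetic operations and square roots over the reals. One draw of the probabilistic strategy consists of orthogonalizations, one Gram–Schmidt walk, and tests of entrywise and semidefinite inequalities. Its cost is polynomial in $M$, $L$ and $I$. Under the hypothesis of Theorem 8, an iteration needs at most two draws on average. We claim no running time bound for the existential strategy.

## 4. Convergence analysis

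### 4.1. Existential selection

**Theorem 6.** *Let $\mu\ge\mu(\mathbf H)$ and $\|\mathbf A\|\le1$. Suppose that $\mathbf x\in\mathbb C^M$ satisfies*
$$\|\mathbf x\|_\infty^2\le1-10^4\mu,$$
*and put $s=\max_m(1-|x_m|^2)$. Then Algorithm 1 with existential selection is well defined. Its iterates converge to a random vector $\mathbf z$ with $\mathbb E\mathbf z=\mathbf x$, and every realization satisfies*
$$\mathbf z\in\mathbb T^M,\qquad\mathbf H\mathbf z=\mathbf H\mathbf x,\qquad\|\mathbf z-\mathbf x\|_\infty\le3\sqrt s, \tag{8}$$
$$\|\mathbf A(\mathbf z-\mathbf x)\|_\infty\le1300\sqrt s. \tag{9}$$
*Moreover, $\|\mathbf x_t-\mathbf z\|_\infty\le2^{1-t}$ for $t\ge2$. In particular, (1) holds.*

**Proof.** See Appendix C. □

The orders of the back-off and of the error cannot be improved in general.

**Theorem 7.**

1. *For every $\mu\in(0,1]$ and $L\ge3$, there is a channel of rank $L$ with $M=L\lceil1/\mu\rceil+1$ and $\mu(\mathbf H)\le\mu$ such that $r\mathbf H\mathbb D^M\subseteq\mathbf H\mathbb T^M$ with $r\ge0$ implies $r^2\le1-\mu/7$.*
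2. *If $\mathbf H=\mathbf 1^T$, $\mathbf x=\sqrt{1-s}\,\mathbf 1$ and $\mathbf A$ is unitary, then every solution of (2) has $\|\mathbf A(\mathbf z-\mathbf x)\|_\infty\ge\sqrt s$.*

**Proof.** For part 1, put $n=\lceil1/\mu\rceil\le2/\mu$, $\omega=e^{2\pi\mathrm j/3}$ and $\mathbf v=(1,\omega,\omega^2,0,\dots,0)^T/\sqrt3$. Let $\mathbf H=[\mathbf I_L,\dots,\mathbf I_L,\mathbf v]$, with $n$ identity blocks. Its columns are unit vectors and $\mathbf H\mathbf H^H\succeq n\mathbf I$, so $\mu(\mathbf H)\le1/n$.

Take $\mathbf x=r(1,\dots,1,0)^T$, and let $\mathbf z$ solve (2). For some $l\le3$, we have $\operatorname{Re}[v_lz_M]\le-1/(2\sqrt3)$. The real part of the $l$th equation then gives $rn\le n-1/(2\sqrt3)$. Hence $r^2\le r\le1-\mu/7$.

For part 2, the constraint gives $\mathbf z-\mathbf x\perp\mathbf x$. Thus $\|\mathbf A(\mathbf z-\mathbf x)\|^2=\|\mathbf z\|^2-\|\mathbf x\|^2=Ms$. □

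### 4.2. Probabilistic selection

**Theorem 8.** *There is an absolute constant $C\ge2$ with the following property. Set $\mu=C\mu(\mathbf H)\log(2M)$, and suppose that $\|\mathbf x\|_\infty^2\le1-10^4\mu$ and $\|\mathbf A\|\le1$. Then Algorithm 1 with probabilistic selection has expected polynomial cost per iteration. All conclusions of Theorem 6 hold, with the right side of (9) replaced by $\mathcal O(\sqrt{s\log(2I)})$.*

**Proof.** See Appendix D. □

## 5. Consequences for waveform design

### 5.1. Radar-centric systems

Consider the array of [1]. Call the users *separated* if the numbers $\sin\theta_l$ have pairwise distance at least $4/M$ modulo $2$.

**Corollary 9.** *Suppose that the users are separated and that*
$$1-s\le|X_{mn}|^2\le1-2\cdot10^4L/M\quad\text{for all }m,n.$$
*Then there is $\mathbf Z\in\mathbb T^{M\times N}$ with $\mathbf H\mathbf Z=\mathbf H\mathbf X$ and*
$$\sup_\theta\Big|\sqrt{P_{\mathbf Z}(\theta)}-\sqrt{P_{\mathbf X}(\theta)}\Big|=\mathcal O(\sqrt s).$$
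*In particular, all communication power levels are preserved exactly, however small they are.*

**Proof.** Montgomery and Vaughan [21, Theorem 1] proved that
$$\Big|\sum_{k\ne l}w_kw_l^*\csc\pi(\phi_k-\phi_l)\Big|\le\delta^{-1}\|\mathbf w\|^2$$
whenever the $\phi_l$ are $\delta$-separated modulo $1$. Take $\phi_l=\frac12\sin\theta_l$ and $\delta=2/M$. After summing the geometric series, the off-diagonal part of $\|\mathbf H^H\mathbf w\|^2$ is a difference of two such sums, with phase-rotated coefficients, divided by $2\mathrm j$. Hence $\mathbf H\mathbf H^H\succeq(M/2)\mathbf I$. Each column of $\mathbf H$ has squared norm $L$, so $\mu(\mathbf H)\le2L/M$.

Let $\mathbf A$ consist of the first $M$ columns of the unitary Fourier matrix of order $7M$, and apply Theorem 6 to each column of $\mathbf X$. By Bernstein's inequality, the maximum modulus of a polynomial of degree below $M$ on the unit circle is at most $(1-\pi/7)^{-1}<2$ times its maximum on this grid. Therefore each column satisfies
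$$|\mathbf a^H(\theta)(\mathbf z-\mathbf x)|\le2600\sqrt{7Ms}\quad\text{for all }\theta.$$
The triangle inequality completes the proof. □

Target directions may be included as further rows of $\mathbf H$, subject to the same hypotheses. The probing signals at those targets are then also preserved exactly.

Data can also be embedded exactly in a given radar waveform.

**Corollary 10.** *Let $\mathbf H$ have full row rank, let $\mathbf X_{\rm ref}\in\mathbb T^{M\times N}$, and let $\mathbf S\in\mathbb C^{L\times N}$. Suppose that*
$$\varepsilon=\|\mathbf H^\dagger\mathbf S\|_\infty+\|\mathbf H^\dagger\mathbf H\mathbf X_{\rm ref}\|_\infty+10^4\mu(\mathbf H)\le1.$$
*Then some $\mathbf Z\in\mathbb T^{M\times N}$ satisfies $\mathbf H\mathbf Z=\mathbf S$ and $\|\mathbf Z-\mathbf X_{\rm ref}\|_\infty\le8\sqrt\varepsilon$.*

**Proof.** Put $\mathbf X=(1-\varepsilon)(\mathbf I-\mathbf H^\dagger\mathbf H)\mathbf X_{\rm ref}+\mathbf H^\dagger\mathbf S$. Then $\mathbf H\mathbf X=\mathbf S$, $\|\mathbf X\|_\infty\le1-10^4\mu(\mathbf H)$ and $\|\mathbf X-\mathbf X_{\rm ref}\|_\infty\le2\varepsilon$. Apply Theorem 6 to each column, where $s\le4\varepsilon$. □

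### 5.2. Communication-centric systems

Suppose that $\mu(\mathbf H)\le10^{-4}$ and that the transmitter knows $\mathbf H$. By (1), every code with per-antenna peak power $(1-10^4\mu(\mathbf H))P$ converts, symbol by symbol, into a constant modulus code of per-antenna power $P$ with identical channel outputs. The constant modulus capacity region therefore lies between the peak-limited regions at these two powers, at every noise level.

The unbiasedness in Theorem 6 also bounds a relaxation gap. Consider the constant modulus vector closest to a radar reference $\mathbf x_{\rm ref}\in\mathbb T^M$ among those with zero multiuser interference (cf. [3]). Define
$$p^\star=\min_{\mathbf z\in\mathbb T^M,\ \mathbf H\mathbf z=\mathbf y}\frac{\|\mathbf z-\mathbf x_{\rm ref}\|^2}{M},\qquad p_{\rm cvx}=\min_{\mathbf x\in\mathbb D^M,\ \mathbf H\mathbf x=\mathbf y}\Big(2-\frac2M\operatorname{Re}[\mathbf x_{\rm ref}^H\mathbf x]\Big).$$

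**Corollary 11.** *Suppose that $\mu(\mathbf H)\le5\cdot10^{-5}$ and that $\mathbf y=\mathbf H\mathbf x^\circ$ with $\|\mathbf x^\circ\|_\infty\le1/2$. Then the nonconvex problem is feasible, and*
$$p_{\rm cvx}\le p^\star\le p_{\rm cvx}+6\cdot10^4\mu(\mathbf H).$$

**Proof.** The two objectives agree on $\mathbb T^M$, which gives the lower bound. Let $\mathbf x^\star$ solve the convex problem, and put $\mathbf x=(1-\lambda)\mathbf x^\star+\lambda\mathbf x^\circ$ with $\lambda=2\cdot10^4\mu(\mathbf H)$. Theorem 6 applies to $\mathbf x$, whose affine objective is at most $p_{\rm cvx}+3\lambda$. Since $\mathbb E\mathbf z=\mathbf x$, some realization does at least as well. □

### 5.3. Spectral notches and orthogonal waveforms

**Corollary 12.** *Given any $L\le10^{-4}N$ mutually orthogonal sequences in $\mathbb T^N$, some sequence in $\mathbb T^N$ is orthogonal to all of them and has Fourier transform $\mathcal O(\sqrt N)$ at every frequency. In particular, any $L\le10^{-4}N$ discrete Fourier bins can be nulled exactly by such a sequence.*

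**Proof.** The span of the given sequences has coherence $L/N$. Apply Theorem 6 in dimension $N$ with $\mathbf x=\mathbf 0$, choosing $\mathbf A$ as in Corollary 9. □

## 6. Conclusion

For channels of sufficiently small coherence $\mu$, we have shown that constant modulus costs only a fraction $\mathcal O(\mu)$ of the power relative to a peak constraint, and that this order is optimal in the worst case. The received signals are reproduced exactly, and the radar error has a dimension-free bound. In this regime, a convex peak-limited design can be followed by a synthesis stage that leaves the communication function intact.

Our comparison is with peak-limited waveforms, and we make no tightness claim for the covariance relaxation of [4]. It remains open to obtain constants of practical size and to remove the logarithmic factors from the polynomial-time guarantee.

## Appendix A. Proofs of Lemmas 2–4

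### A.1. Proof of Lemma 2

We follow [13,15,16] and use induction on $n$, in all dimensions at once. For $n=0$, the mean lies in $K$. For $n\ge1$, put $\mathbf v=\mathbf v_n$. Let $\ell(\mathbf y,r)$ be the Lebesgue measure of $\{t\in[-3,3]:\rho(\mathbf y+t\mathbf v)>r\}$, and define
$$\tilde\rho(\mathbf y,h)=\frac16\int_0^\infty\mathbb 1\{0<h<\ell(\mathbf y,r)\}\,dr.$$
Its $\mathbf y$-marginal is $\frac16\int_{-3}^3\rho(\mathbf y+t\mathbf v)\,dt$. Hence $\tilde\rho$ is a probability density with mean $(\bar{\mathbf y},\bar h)$, where
$$\bar h=\frac1{12}\iint\ell^2\,dr\,d\mathbf y=\frac1{12}\iint_{[-3,3]^2}\int\min\{\rho(\mathbf y+t\mathbf v),\rho(\mathbf y+t'\mathbf v)\}\,d\mathbf y\,dt\,dt'.$$
The innermost integral is at least $1-|t-t'|/6$, so $\bar h\ge(36-12)/12=2$.

For every shift $\mathbf w$,
$$\int|\tilde\rho(\mathbf y+\mathbf w,h)-\tilde\rho(\mathbf y,h)|\,dh\le\frac16\int_0^\infty|\ell(\mathbf y+\mathbf w,r)-\ell(\mathbf y,r)|\,dr\le\frac16\int_{-3}^3|\rho(\mathbf y+\mathbf w+t\mathbf v)-\rho(\mathbf y+t\mathbf v)|\,dt.$$
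Integrating over $\mathbf y$ gives $D_{(\mathbf v_i,0)}(\tilde\rho)\le1/3$.

The density $\tilde\rho$ vanishes outside the closed convex set
$$\tilde K=\{(\mathbf y,h):\ h\ge0,\text{ and }\mathbf y+t\mathbf v,\ \mathbf y+(t+h)\mathbf v\in K\text{ for some }t\in[-3,3-h]\}.$$
By induction, $(\mathbf y,\bar h)\in\tilde K$ for some $\mathbf y=\bar{\mathbf y}+\sum_{i<n}\sigma_i\mathbf v_i$. A closed subinterval of $[-3,3]$ of length at least $2$ contains $1$ or $-1$. By convexity, $\mathbf y+\sigma_n\mathbf v\in K$ for some sign $\sigma_n$. □

### A.2. Proof of Lemma 3

For $\mathbf w\in\mathbb R^d$, put $f_i=\mathbf v_i^T\mathbf w$ and $\Phi(\mathbf w)=\sum_i\mathbf v_i\arctan f_i$. The Jacobian of $\Phi$ is
$$\mathbf J=\mathbf V\mathbf D\mathbf V^T\succ\mathbf 0,\qquad\mathbf D=\operatorname{diag}\big((1+f_i^2)^{-1}\big).$$
Thus $\Phi$ is the gradient of a strictly convex function, and is a diffeomorphism onto an open set $\Omega\subseteq\frac\pi2\mathbf V[-1,1]^n$. We regard $\mathbf w$ and the $f_i$ as functions of $\mathbf y=\Phi(\mathbf w)$.

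Let $U=\frac12\sum_i\log(1+f_i^2)$. Since $\nabla_{\mathbf w}U=\mathbf J\mathbf w$, differentiation in $\mathbf y$ gives
$$\partial_{\mathbf v_i}U=f_i,\qquad\partial_{\mathbf v_i}f_i=\mathbf v_i^T\mathbf J^{-1}\mathbf v_i.$$
The matrix $\mathbf D^{1/2}\mathbf V^T\mathbf J^{-1}\mathbf V\mathbf D^{1/2}$ is an orthogonal projector, so it is at most $\mathbf I$. Multiplying by $\mathbf V\mathbf D^{-1/2}$ on the left and by its transpose on the right gives $\mathbf J^{-1}\preceq\mathbf V\mathbf D^{-1}\mathbf V^T$. Therefore
$$\partial_{\mathbf v_i}f_i\le\sum_k(\mathbf v_i^T\mathbf v_k)^2(1+f_k^2),\qquad\sum_k(\mathbf v_i^T\mathbf v_k)^2=\|\mathbf v_i\|^2\le\nu. \tag{10}$$

For $\epsilon\in(0,1)$, define
$$\rho=Z_\epsilon^{-1}(e^{-2\nu U}-\epsilon)_+,\qquad q=Z_\epsilon^{-1}e^{-2\nu U}\,\mathbb 1\{e^{-2\nu U}>\epsilon\},$$
where $Z_\epsilon$ normalizes $\rho$ and both functions vanish outside $\Omega$. Since $U\to\infty$ as $\|\mathbf w\|\to\infty$, the density $\rho$ is compactly supported in $\Omega$ and Lipschitz. It is also even. We have $q\ge\rho$ and $\partial_{\mathbf v_i}\rho=-2\nu qf_i$ almost everywhere. As $\epsilon\to0$, monotone convergence on the bounded set $\Omega$ gives $\int q\to1$.

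Let $\Gamma=\max_i\int qf_i^2$, which is finite. Integration by parts and (10) give
$$2\nu\int qf_i^2=\int\rho\,\partial_{\mathbf v_i}f_i\le\nu(1+\Gamma).$$
Hence $\Gamma\le1$. By Cauchy–Schwarz, $\int|\partial_{\mathbf v_i}\rho|\le2\nu(\int q)^{1/2}$. Dilating $\rho$ by $2/\pi$ and taking $\epsilon$ small proves the lemma. □

### A.3. Proof of Lemma 4

Put $\mathbf W=\frac14\mathbf I+\sum_k\lambda_k\mathbf c_k\mathbf c_k^T$ and
$$\rho(\boldsymbol\lambda)\propto(\det\mathbf W)^3\,e^{-\|\boldsymbol\lambda\|^2/288}\,\mathbb 1\{\mathbf W\succ\mathbf 0\}.$$
Write $\mathbf G=\mathbf W^{-1}$ and $g_k=\mathbf c_k^T\mathbf G\mathbf c_k\ge0$.

On the convex domain $\{\mathbf W\succ\mathbf 0\}$, the product of $\rho$ with at most three entries of $\mathbf G$ is a polynomial times a Gaussian. With at most two entries, the product vanishes on the boundary. All expectations below are therefore finite, and integration by parts has no boundary terms.

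We have
$$\partial_k\rho=(3g_k-\lambda_k/144)\rho,\qquad\partial_k(\mathbf G\mathbf c_k)=-g_k\mathbf G\mathbf c_k.$$
Integrating $\partial_k(\rho\,\mathbf G\mathbf c_k\mathbf c_k^T\mathbf G)$ gives
$$\mathbb E[\lambda_k\mathbf G\mathbf c_k\mathbf c_k^T\mathbf G]=144\,\mathbb E[g_k\mathbf G\mathbf c_k\mathbf c_k^T\mathbf G]\succeq\mathbf 0.$$
Summing over $k$ gives $\mathbb E[\mathbf G(\mathbf W-\frac14\mathbf I)\mathbf G]\succeq\mathbf 0$, that is, $\mathbb E\mathbf G^2\preceq4\,\mathbb E\mathbf G$.

For a unit vector $\mathbf w$ and $Y=\mathbf w^T\mathbf G\mathbf w$, it follows that
$$\mathbb EY^2\le\mathbb E[\mathbf w^T\mathbf G^2\mathbf w]\le4\,\mathbb EY\le4(\mathbb EY^2)^{1/2}.$$
Hence $(\mathbb Eg_k^2)^{1/2}\le4\|\mathbf c_k\|^2\le1/2000$. Integrating $\partial_k\rho$ now yields $\mathbb E\lambda_k=432\,\mathbb Eg_k\le1/4$.

Finally, let $\mathbf v=\mathbf e_k-\mathbf e_l$. Since $\int\partial_{\mathbf v}^2\rho=0$,
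$$\mathbb E(\partial_{\mathbf v}\log\rho)^2=-\mathbb E\,\partial_{\mathbf v}^2\log\rho=\frac1{72}+3\,\mathbb E\big[g_k^2+g_l^2-2(\mathbf c_k^T\mathbf G\mathbf c_l)^2\big]\le\frac1{72}+\frac6{2000^2}<\frac1{64}.$$
Cauchy–Schwarz gives $D_{\mathbf v}(\rho)\le1/8$. □

## Appendix B. Proof of Proposition 5

By scaling, assume that $\|\mathbf b\|_\infty=1$. We encode (4) by slack coordinates. Put $k=\lceil20/\nu\rceil$ and
$$\tilde F=\{(\mathbf f+\mathbf B^T\mathbf w,\ \mathbf w,\dots,\mathbf w):\ \mathbf f\in F,\ \mathbf w\text{ arbitrary}\},$$
with $k$ copies of $\mathbf w$.

Let $\boldsymbol\Pi$ be the orthogonal projector onto $F$. If $\mathbf g=\mathbf f+\mathbf B^T\mathbf w$, then $\mathbf g=\boldsymbol\Pi\mathbf g+(\mathbf I-\boldsymbol\Pi)\mathbf B^T\mathbf w$. Therefore
$$|g_i|\le\sqrt\nu\,\|\mathbf g\|+\|\mathbf w\|\le(\nu+1/k)^{1/2}\big(\|\mathbf g\|^2+k\|\mathbf w\|^2\big)^{1/2}.$$
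The entries of $\mathbf w$ obey the same bound. Thus $\tilde F$ has coherence at most $1.05\nu$.

Let the rows of $\mathbf V$ be an orthonormal basis of $\tilde F$, and let $\mathbf v_i$ be its columns. Since $1.05\pi<10/3$, Lemma 3 and a dilation give an even density $\rho_0$ supported on $\{\mathbf V\tilde{\mathbf r}:\|\tilde{\mathbf r}\|_\infty\le\kappa\nu\}$ with
$$D_{b_i\mathbf v_i}(\rho_0)\le\frac{10}{3\kappa},\qquad i=1,\dots,n.$$

**The case $\kappa=10$.** Lemma 2 gives signs and a vector $\tilde{\mathbf r}=(\mathbf r,\mathbf r_1,\dots,\mathbf r_k)$ with
$$\sum_{i\le n}\sigma_ib_i\mathbf v_i=\mathbf V\tilde{\mathbf r},\qquad\|\tilde{\mathbf r}\|_\infty\le\kappa\nu.$$
Put $\mathbf u=\boldsymbol\sigma\odot\mathbf b-\mathbf r$, so that (3) holds. The vector $(\mathbf u,-\mathbf r_1,\dots,-\mathbf r_k)$ is orthogonal to $\tilde F$. This means that $\mathbf u\perp F$ and $\mathbf B\mathbf u=\mathbf r_1+\dots+\mathbf r_k$. Since $k\nu\le21$, condition (4) follows.

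**The case $\kappa=40$.** Let $\rho_1$ be the density of Lemma 4 for the $2n$ vectors $\mathbf p_i^\pm/\sqrt2$, with coordinates indexed by $(i,\pm)$. Apply Lemma 2 to the product $\rho_0\otimes\rho_1\otimes\rho_1$ and the vectors
$$(b_i\mathbf v_i,\ \mathbf e_{i,+}-\mathbf e_{i,-},\ \mathbf e_{i,-}-\mathbf e_{i,+}).$$
Its hypothesis holds because $\frac1{12}+\frac18+\frac18=\frac13$.

The first factor gives (3) and (4) as above. The mean of $\rho_1$ has entries at most $1/4$, so the second factor and (5) give
$$\mathbf 0\preceq\tfrac14\mathbf I+\tfrac14\mathbf I+\tfrac12\sum_i\sigma_i\big(\mathbf p_i^+(\mathbf p_i^+)^T-\mathbf p_i^-(\mathbf p_i^-)^T\big)=\sum_i\mathbf p_i^{\sigma_i}(\mathbf p_i^{\sigma_i})^T-\tfrac12\mathbf I.$$
The third factor gives the same inequality for $-\boldsymbol\sigma$. This proves (6). □

## Appendix C. Proof of Theorem 6

The hypothesis implies $10^4\mu\le s\le1$. Let $\beta_t=\max_mb_m$ at iteration $t$. Conditions (3), (4) and (6) are invariant under $(\boldsymbol\sigma,\mathbf u)\mapsto(-\boldsymbol\sigma,-\mathbf u)$, so it suffices to analyze the plus sign in each update.

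**Stage 1: equalizing the deficits ($t=0$).** The lengths $b_m$ are real, and $\beta_0\le\sqrt s\le1$. The points $x_m\pm b_m\xi_m$ have modulus $r_0=\sqrt{1-5000\mu}$.

By (3), the $m$th entry of $\mathbf x_1$ is within $10\sqrt2\,\mu\le15\mu$ of one of these points. Since $2r_0+15\mu\le2$, its squared modulus differs from $r_0^2$ by at most $30\mu$. Hence
$$4970\mu\le d_m(\mathbf x_1)\le5030\mu.$$

**Stage 2: creating a phase margin ($t=1$).** Now $4810\mu\le b_m^2\le4870\mu$, so $\beta_1\le70\sqrt\mu\le0.7$. Write $\boldsymbol\xi=\boldsymbol\xi(\mathbf x_1)$.

The points $y_m^\pm=x_{1,m}\pm b_m\xi_m$ have modulus $r_1=\sqrt{1-160\mu}\ge0.99$. Their tangent directions are $\xi_me^{\pm\mathrm j\alpha_m}$, where
$$\sin^2\alpha_m=\frac{b_m^2}{r_1^2}\ge4810\mu,\qquad\cos^2\alpha_m=\frac{|x_{1,m}|^2}{r_1^2}\ge1-5030\mu\ge4810\mu.$$
Define real-linear functionals on $E$ by
$$\ell_m^\pm(\mathbf f)=\operatorname{Re}\big[(\xi_me^{\pm\mathrm j\alpha_m})^*f_m\big]=\cos\alpha_m\operatorname{Re}[\xi_m^*f_m]\pm\sin\alpha_m\operatorname{Im}[\xi_m^*f_m]. \tag{11}$$
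They satisfy
$$Q(\mathbf f):=\tfrac12\sum_m\big(\ell_m^+(\mathbf f)^2+\ell_m^-(\mathbf f)^2\big)\ge4810\mu\|\mathbf f\|^2,$$
$$\ell_m^\pm(\mathbf f)^2\le|f_m|^2\le\frac{\mu(\mathbf H)}{4810\mu}\,Q(\mathbf f). \tag{12}$$

Let $\mathbf p_m^\pm$ represent $\ell_m^\pm$ in a $Q$-orthonormal real basis of $E$. Attach this pair to the coordinate $\xi_m\mathbf e_m$, and attach zero vectors to the other $M$ real coordinates. Then (5) holds, so the step exists.

Put $\mathbf y=(y_m^{\sigma_m})_m$. Condition (6) says that $\|T_{\mathbf y}\mathbf f\|^2\ge Q(\mathbf f)/2$ on $E$. Thus $\gamma(\mathbf y)\ge\sqrt{2405\mu}\ge49\sqrt\mu$.

By (3), $\|\mathbf x_2-\mathbf y\|_\infty\le40\sqrt2\,\mu\beta_1\le40\mu$. For nonzero complex numbers $y$ and $y'$, we have $\big|y/|y|-y'/|y'|\big|\le2|y-y'|/|y|$. Hence
$$\|\boldsymbol\xi(\mathbf x_2)-\boldsymbol\xi(\mathbf y)\|_\infty\le80\mu/r_1\le\sqrt\mu.$$
Also $2r_1+40\mu\le2$, so the squared moduli of $\mathbf x_2$ differ from $r_1^2$ by at most $80\mu$. With Lemma 1, we conclude that
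$$\gamma(\mathbf x_2)\ge48\sqrt\mu,\qquad80\mu\le d_m(\mathbf x_2)\le240\mu. \tag{13}$$

**Stage 3: removing the deficits ($t\ge2$).** We prove by induction that
$$2\eta_t\le d_m(\mathbf x_t)\le6\eta_t,\qquad\gamma(\mathbf x_t)\ge48\sqrt\mu-1.07\sum_{k=2}^{t-1}\sqrt{5\eta_k}. \tag{14}$$
For $t=2$ this is (13), because $\eta_2=40\mu$. Suppose that (14) holds at iteration $t$. Since
$$\sum_{k\ge2}\sqrt{5\eta_k}=2\sqrt{200\mu}\le29\sqrt\mu, \tag{15}$$
we have $\gamma(\mathbf x_t)\ge16\sqrt\mu$. By Lemma 1, the coherence of $T_{\mathbf x_t}E$ is at most
$$\frac{\mu(\mathbf H)}{256\mu}\le\frac1{256}. \tag{16}$$
The tangent step therefore exists.

Its lengths satisfy $\eta_t\le b_m^2\le5\eta_t$, and (3) gives $|u_m-\sigma_mb_m|\le0.04\beta_t$. Hence
$$|u_m^2-b_m^2|\le0.04\cdot2.04\cdot5\eta_t\le\eta_t/2.$$
By Lemma 1, the new deficits lie in $[\eta_t/2,\,3\eta_t/2]=[2\eta_{t+1},\,6\eta_{t+1}]$.

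Moreover, $|x_{t,m}|\ge\sqrt{1-240\mu}\ge0.98$. The phase of each entry therefore changes by at most
$$\frac{|u_m|}{|x_{t,m}|}\le\frac{1.04\beta_t}{0.98}\le1.07\sqrt{5\eta_t}.$$
Lemma 1 now gives the second part of (14) at iteration $t+1$.

**Passage to the limit.** Since $\sqrt\mu\le\sqrt s/100$, the bounds above give
$$\beta_0\le\sqrt s,\qquad\beta_1\le0.7\sqrt s,\qquad\sum_{t\ge2}\beta_t\le0.29\sqrt s. \tag{17}$$
Every step lies in $\ker\mathbf H$ and satisfies $\|\Delta\mathbf x_t\|_\infty\le1.04\beta_t$. The iterates thus converge to a vector $\mathbf z$ with $\mathbf H\mathbf z=\mathbf H\mathbf x$ and $\|\mathbf z-\mathbf x\|_\infty\le3\sqrt s$. By (14), $\mathbf z\in\mathbb T^M$. For $t\ge2$, the tail of (15) gives
$$\|\mathbf x_t-\mathbf z\|_\infty\le1.04\cdot29\sqrt\mu\cdot2^{2-t}\le2^{1-t}.$$

Summing (4) over the iterations, and combining real and imaginary parts, gives
$$\|\mathbf A(\mathbf z-\mathbf x)\|_\infty\le21\sqrt2\,(10\cdot1.29+40\cdot0.7)\sqrt s\le1300\sqrt s.$$
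Finally, the fair coins give $\mathbb E\mathbf x_t=\mathbf x$ for all $t$. Bounded convergence gives $\mathbb E\mathbf z=\mathbf x$. □

## Appendix D. Proof of Theorem 8

Call a random vector $\mathbf Y$ *$K$-subgaussian* if $\mathbb E\exp(\mathbf w^T\mathbf Y)\le\exp(K^2\|\mathbf w\|^2/2)$ for all $\mathbf w$. We use three published results.

- **Gram–Schmidt walk** [20]. Given vectors $\mathbf v_i$ of norm at most one, the walk started at zero returns, in polynomial time, random signs for which $\sum_i\sigma_i\mathbf v_i$ is $\mathcal O(1)$-subgaussian.
- **Talagrand's comparison theorem** [22, Section 8.6]. If $\mathbf Y$ is $K$-subgaussian and $\mathbf g$ is standard Gaussian, then every bounded set $\mathcal W$ satisfies $\mathbb E\sup_{\mathbf w\in\mathcal W}\mathbf w^T\mathbf Y\le\mathcal O(K)\,\mathbb E\sup_{\mathbf w\in\mathcal W}\mathbf w^T\mathbf g$.
- **Matrix Gaussian series** [23, Theorem 4.1.1]. Symmetric $d\times d$ matrices $\mathbf S_i$ satisfy $\mathbb E\|\sum_ig_i\mathbf S_i\|\le\big(2\|\sum_i\mathbf S_i^2\|\log(2d)\big)^{1/2}$.

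Consider one draw, with $\|\mathbf b\|_\infty=1$. The vectors (7) have norm at most one. Hence $\boldsymbol\sigma$ is $\mathcal O(1)$-subgaussian, and $\boldsymbol\Pi(\boldsymbol\sigma\odot\mathbf b)$ is $\mathcal O(\sqrt{\nu_0})$-subgaussian.

The $i$th entry of $\boldsymbol\Pi(\boldsymbol\sigma\odot\mathbf b)$ is its inner product with $\boldsymbol\Pi\mathbf e_i$, a vector of norm at most $\sqrt{\nu_0}$. That entry is therefore $\mathcal O(\nu_0)$-subgaussian. Each entry of $\mathbf B\mathbf u$ is the inner product of $\boldsymbol\sigma$ with a vector of norm at most one. The usual bound on the maximum of subgaussian variables gives
$$\mathbb E\|\mathbf u-\boldsymbol\sigma\odot\mathbf b\|_\infty=\mathcal O\big(\nu_0\sqrt{\log(2n)}\big),\qquad\mathbb E\|\mathbf B\mathbf u\|_\infty=\mathcal O\big(\sqrt{\log(2I)}\big). \tag{18}$$

At iteration $t=1$, put
$$\mathbf S_i=\tfrac12\big(\mathbf p_i^+(\mathbf p_i^+)^T-\mathbf p_i^-(\mathbf p_i^-)^T\big),\qquad\delta_0=\max_{i,\pm}\|\mathbf p_i^\pm\|^2.$$
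For symmetric matrices, $(\mathbf P-\mathbf P')^2\preceq2\mathbf P^2+2\mathbf P'^2$. Together with (5), this gives $\sum_i\mathbf S_i^2\preceq\delta_0\mathbf I$. The spectral norm is a supremum of linear functions, so the last two cited results give
$$\mathbb E\Big\|\sum_i\sigma_i\mathbf S_i\Big\|=\mathcal O\big(\sqrt{\delta_0\log(2d)}\big). \tag{19}$$
Condition (6) holds whenever this norm is at most $1/2$.

In every iteration, $n,d\le2M$. The choice of $\mu$, together with (12) and (16), gives
$$\nu_0\le\frac{\nu}{C\log(2M)},\qquad\delta_0\le\frac1{C\log(2M)}.$$
For a sufficiently large absolute constant $C$, each expectation in (18) and (19) is at most one sixth of its acceptance threshold. By Markov's inequality, a draw is accepted with probability at least $1/2$.

Accepted draws satisfy (3), and also (6) when it is required. The induction in Appendix C therefore applies unchanged. Summing the modified bound (4) by means of (17) gives $\|\mathbf A(\mathbf z-\mathbf x)\|_\infty=\mathcal O(\sqrt{s\log(2I)})$. □
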